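\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\vb}{\boldsymbol\beta}
\newcommand{\vd}{\boldsymbol\delta}
\newcommand{\vX}{\mathbf X}
\newcommand{\U}{\mathbb U}
\newcommand{\cT}{\mathcal T}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\trans}{^{\rm T}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\id}{\mathrm{id}}
\allowdisplaybreaks

\title{\bf The Minimax Rate for Monotone Single Index Panel Models with Cluster Effects and Only Binary Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single index model is not identified when all its covariates are binary, so homogeneity pursuit cannot start from separate fits to the individuals. We show that in a panel the coefficients can nevertheless be estimated at the parametric rate. The individuals share an unknown increasing link with $s\ge2$ bounded derivatives. Their cluster effects enter the index and have an unknown density, bounded above and below over a range wider than that of the coefficients. The errors are independent, and the covariates vary sufficiently within individuals. For $m$ individuals and $T\le m^2$ periods, the minimax rate for the coefficients is
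$$(mT)^{-1/2}+\big[T\min\{T,\ \log(e+mT^{1-s})\}\big]^{-s/2}.$$
Thus the parametric rate is attainable exactly when $m=O(T^{s-1})$, and it holds even at coefficients for which the link is not identified. For $s\ge3$ and $m=o(T^{s-1})$ we obtain two further results. The estimator is asymptotically normal under homoscedasticity if some ratio of coefficients is irrational. With four or more covariates, the inverse link can be estimated at the univariate rate $(mT)^{-s/(2s+1)}$ for almost all coefficients. Finally, the rate for the coefficients is retained under an unknown homogeneity structure with a few large, separated groups, once $T$ exceeds a multiple of $\log m$.
\end{abstract}

\section{Introduction}

\subsection{Preamble}

A model for panel data has to let individuals differ while still pooling what they have in common. Homogeneity pursuit does this by assuming that the individual parameters take a few unknown values. It was developed for linear models by Ke, Fan and Wu (2015) and Ke, Li and Zhang (2016). Lian, Qiao and Zhang (2021) carried it over to the single index models
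\begin{equation}\label{lqz}
y_{it}=g_i(\vX_{it}\trans\vb_i)+\epsilon_{it},\quad i=1,\ldots,m;\ \ t=1,\ldots,T,
\end{equation}
in which both the links $g_i$ and the scalar coefficients $\beta_{ij}$ fall into unknown groups. They fit each individual separately, segment the sorted estimates and refit. For a fixed number of covariates their rate for the coefficients is $(mT)^{-1/2}$.

Their theory requires each individual's index to have a density. This excludes panels whose covariates are treatment arms, policy indicators or categories. The restriction is basic to single index modelling. When the covariates take finitely many values, a small change of $\vb_i$ that preserves the order of the index values can be absorbed into $g_i$; see Bierens and Hartog (1988) and Ichimura (1993). The method of Horowitz and H\"ardle (1996) allows discrete covariates, but needs a continuous one alongside them.

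The literature on fixed effects meets the same obstacle. The identification result of Manski (1987) for binary responses uses a continuous covariate with unbounded support. With bounded covariates and two periods, identification can fail even for a known link (Chamberlain, 2010). Work on discrete covariates has therefore concentrated on bounds, as in Chernozhukov et al.\ (2013), or on linear models, as in Botosaru and Powell (2026).

In (\ref{lqz}), a shared link serves to reduce variance. We ask whether it can also take the place of the continuous covariate. It can, when it is combined with the cluster effects of traditional panel modelling, and we determine the best attainable accuracy.

\subsection{The single index models with cluster effects and binary covariates}

Let $\vX_{it}\in\{0,1\}^{p+1}$, where $p\ge1$ is fixed. We consider
\begin{equation}\label{model}
y_{it}=g_i(\alpha_i+\vX_{it}\trans\vb_i)+\epsilon_{it},\qquad \vb_i=(\beta_{i0},\ldots,\beta_{ip})\trans,\quad\beta_{i0}=1 .
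\end{equation}
The links are unknown and increasing. The cluster effects $\alpha_i$ are unobserved and may be related to the covariates. The errors have conditional mean zero, and their law may depend on the index, so binary responses are included. As in Lian, Qiao and Zhang (2021), the $g_i$ and the $\beta_{ij}$ take a bounded number of values. We call the pair $(g_i,\vb_i)$ the {\it type} of individual $i$. The main difficulty is already present when there is a single type $(g,\vb)$, which we now assume.

Write $\Lambda=g^{-1}$, and let ${\bf e}_0,\ldots,{\bf e}_p$ be the unit vectors. The mean response of individual $i$ at the covariate value ${\bf 0}$ is the {\it baseline mean} $\xi_i=g(\alpha_i)$. Its mean response at ${\bf e}_j$ is $f_j(\xi_i)$, where
\begin{equation}\label{transfer}
f_j(x)=g\{\Lambda(x)+\beta_j\},\quad j=0,\ldots,p .
\end{equation}
We call $f_j$ a {\it transfer curve}. One individual supplies a single point on each curve, and the panel traces the curves out. They determine $\beta_j$, as the long-run number of steps of $f_0$ needed to undo one step of $f_j$. In other words, $\beta_j$ is a rotation number in the sense of Poincar\'e.

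This mechanism is classical. It underlies the study by Levine (1970) of transformations that make curves parallel, and related dynamical arguments are used by D'Haultf{\oe}uille and F\'evrier (2015) for discrete instruments. Evdokimov (2010) identifies nonparametric panel models by deconvolution when the errors are conditionally independent of the cluster effects.

Identification does not, however, suggest a parametric rate. The curves are nonparametric, and their argument is observed with error. The link is not identified when the coefficients are rational. For other coefficients, solving (\ref{transfer}) for the link involves arbitrarily small divisors.

Our main result, Theorem \ref{t2}, gives the minimax rate for $\vb$ for all $T\le m^2$. It assumes a smooth link with slope bounded away from zero, sufficiently dispersed cluster effects, independent errors and enough variation in each individual's covariates. The upper bound rests on an exact identity which shows that $\vb$ is a Lipschitz function of the transfer curves in a negative Sobolev norm, with no small divisors. The lower bound couples oscillations in the link with oscillations in the density of the cluster effects. We know of no earlier parametric-rate estimator or minimax bound for this model.

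Section \ref{est} describes the estimation procedure, and Section \ref{asy} states its properties. The conditions and proofs are in the Appendix.

\section{Estimation procedure}\label{est}

\subsection{Estimation method}

For each individual we use $n\asymp T$ periods at each of the covariate values ${\bf 0},{\bf e}_0,\ldots,{\bf e}_p$. Let ${\bf y}_i$ be the vector of the $n$ responses at ${\bf 0}$, and let $\bar y_{ij}$ be the average of the $n$ responses at ${\bf e}_j$.

The responses are scaled so that $|\xi_i|\le1$. Let $J\subset(-1,1)$ be a given closed interval that is well populated by the baseline means, and let $J_0$ be a closed interval in its interior. Fix a $C^\infty$ function $\chi$ that equals $1$ on $J_0$, is positive in the interior of $J$ and vanishes elsewhere. We estimate $F_j=\chi f_j$, regarded as a periodic function on $[-\pi,\pi]$.

Let $(b_k)_{k\in\mathbb Z}$ be the real orthonormal trigonometric basis, with $b_k$ of frequency $|k|$. Let $\cT_D$ be the span of the $b_k$ with $|k|\le D$, and let $\chi_D$ be the projection of $\chi$ on $\cT_D$. Put $J^c=[-\pi,\pi]\setminus J$ and
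$$\|F\|_{-1}^2=\sum_k(1+k^2)^{-1}\langle F,b_k\rangle^2 .$$
The parameter set $\Theta$ consists of the pairs $(g,\vb)$ that satisfy (C1) and (C2) in the Appendix. The procedure has three stages.

\begin{description}
\item[Stage 1] ({\it Grouping}). This stage is omitted when the types are known. Estimate the $p+2$ mean responses of each individual by medians of averages over blocks of a fixed size. Join two individuals if their estimates differ by at most $\gamma/2$ in every coordinate, where $\gamma$ is a lower bound on the separation. The connected components are the estimated types. The next two stages are applied to each component, with $m$ denoting its size.

\item[Stage 2] ({\it Estimation of the Transfer Curves}). For ${\bf z}\in\mathbb R^n$, let $S_l({\bf z})$ be the average of all products of $l$ distinct coordinates, with $S_0=1$. For $Q\in\cT_{2D}$, we estimate $Q(\xi_i)$ by
$$\U_iQ=\sum_{l=0}^n\frac{Q^{(l)}(0)}{l!}S_l({\bf y}_i).$$
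Let $\wh F_j\in\cT_D$ solve the linear equations
\begin{equation}\label{normal}
\frac1m\sum_{i=1}^m\U_i(q\wh F_j)+\int_{J^c}q\wh F_j=\frac1m\sum_{i=1}^m\bar y_{ij}\,\U_i(q\chi_D),\quad q\in\cT_D .
\end{equation}
Set $\wh F_j=0$ if the system is singular.

\item[Stage 3] ({\it Final Estimation}). Let $(\wh g,\wh\vb)$ minimise
$$\sum_{j=0}^p\big\|\wh F_j-\chi\, g\{g^{-1}(\cdot)+\beta_j\}\big\|_{-1}^2$$
over $\Theta$. If the homogeneity structure is to be estimated, sort the estimated coefficients of all types, cut the list at gaps larger than $\gamma/2$, and average within each segment.
\end{description}

\begin{rmk}\rm
Equations (\ref{normal}) are least squares equations corrected for measurement error, in the manner of Chan and Mak (1985). The integral records that $F_j$ vanishes outside $J$, and keeps the system well conditioned. The weak norm in Stage 3 exploits the plug-in property of Bickel and Ritov (2003). That a functional can be estimable when the underlying function is not identified is known for instrumental regression; see Severini and Tripathi (2012).
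\end{rmk}

\subsection{A convex alternative}\label{convex}

The minimisation in Stage 3 can be replaced by a convex problem that does not involve a link. For given $j\ge1$, choose functions $v_0,v_j$ to minimise
$$\sup_{\|\psi'\|_\infty\le1,\ \|\psi''\|_\infty\le1}\Big|\int v_0(\psi\circ\wh F_j-\psi)-\int v_j(\psi\circ\wh F_0-\psi)\Big|.$$
The functions must vanish outside $J_0$, have Lipschitz constants below a large fixed bound, and satisfy $\int v_0=1$. The estimate of $\beta_j$ is $\int v_j$.

\subsection{Selection of tuning parameters}

For a link with $s$ bounded derivatives, define
\begin{equation}\label{rate}
L=\min\{T,\ \log(e+mT^{1-s})\},\qquad \rho=\rho(m,T)=(mT)^{-1/2}+(TL)^{-s/2}.
\end{equation}
Unless stated otherwise we take $D=\lfloor c\rho^{-1/s}\rfloor$ with a small constant $c$. This choice uses $s$ and the constants in our conditions. We do not study data-driven tuning.

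\section{Asymptotic properties}\label{asy}

Theorems \ref{t1}--\ref{t4} concern a single type. We begin with what an infinitely long panel reveals, namely the joint law of $g(\alpha_i+{\bf x}\trans\vb)$ over ${\bf x}$ in the support of the covariates. This support may be any subset of $\{0,1\}^{p+1}$ that contains ${\bf 0},{\bf e}_0,\ldots,{\bf e}_p$. A quantity is {\it identified} if it is the same for all increasing homeomorphisms $g$ of $\mathbb R$, all $\vb$ with $\beta_0=1$ and all laws of $\alpha_i$ that generate this joint law. Let $\spn(\vb)$ be the length of the smallest interval containing $0,\beta_0,\ldots,\beta_p$.

\begin{thm}\label{t1} (Identification). Suppose the support of $\alpha_i$ is a compact interval $A$ of length $\ell$.

(a) If $\ell\ge\spn(\vb)$, then $\vb$ is identified. In this case $g$ is identified on $A\cup\bigcup_j(A+\beta_j)$, up to a shift of its argument, if and only if some $\beta_j$ is irrational.

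(b) Let $p=1$ and $0<\beta_1<1$. Let $q$ be the reduced denominator of $\beta_1$, with $q=\infty$ if $\beta_1$ is irrational. Then $\beta_1$ is identified if and only if $\ell\ge1-1/q$.
\end{thm}

Part (a) puts the classical idea into our setting, and part (b) is a relative of the periodicity theorem of Fine and Wilf (1965). Part (b) shows that a lower bound on the dispersion of the cluster effects cannot be avoided.

The remaining results use conditions (C1)--(C4) of the Appendix, which involve a constant $M$. In brief, $g$ has $s\ge2$ bounded derivatives and slope bounded away from zero. The baseline means are i.i.d.\ with a bounded density that is bounded below on $J$, and $\Lambda(J_0)$ is longer than $\spn(\vb)$ by a fixed margin. We have $n\ge T/M$, and the errors are conditionally independent with bounded sixth moments.

\begin{thm}\label{t2} (Minimax rate). Let $M$ be sufficiently large and $T\le m^2$. For every nonrandom array of covariates allowed by (C4),
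$$c\,\rho(m,T)\le\inf_{\wh\vb}\ \sup\ E\|\wh\vb-\vb\|\le C\rho(m,T),$$
where the supremum is over all models satisfying (C1)--(C4). The constants do not depend on $m$, $T$ or the covariates. Both estimators of Section \ref{est} attain the upper bound, also for random covariates. The lower bound holds already for responses that take two values.
\end{thm}

The rate has three regimes.
\begin{itemize}
\item If $m=O(T^{s-1})$, it is $(mT)^{-1/2}$, the rate one would have if the link and all the cluster effects were known. Within the range $T\le m^2$, this condition is also necessary for the parametric rate. For twice differentiable links it reads $m=O(T)$.
\item For larger $m$, further individuals bring only a logarithmic gain. No bias correction can change this.
\item Once $\log m$ is at least of order $T$, the rate stops at $T^{-s}$. Letting $m\to\infty$ shows that two models in the class with the same law of $T$ observations have coefficients within $CT^{-s}$ of each other. The proof exhibits two such models whose coefficients differ by $cT^{-s}$.
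\end{itemize}
The resolutions $(T\log m)^{-1/2}$ and $T^{-1}$ behind the last two regimes also govern the estimation of binomial mixing distributions (Vinayak et al., 2019). The device of perturbing a regression function and a design density together is familiar from Robins et al.\ (2009). Our least favourable density is rough, so smoothness assumptions on the cluster effects might improve these two regimes.

Theorem \ref{t2} needs no arithmetic condition on $\vb$. The next two results use one.

\begin{thm}\label{t3} (Asymptotic normality). Let (C1)--(C4) hold with $s\ge3$, with $g$, $\vb$ and the law of $\alpha_i$ fixed, and with strict inequalities in (C1) and (C2). Suppose the errors have constant conditional variance $\sigma^2>0$ and some $\beta_j$ is irrational. Let $T\to\infty$, $T\le m^2$ and $m=o(T^{s-1})$, and choose
$$(mT)^{1/(2s)}\ll D\ll\min\{T^{1/2},(mT)^{1/4}\}.$$
Then the Stage 3 estimator satisfies $(mn)^{1/2}(\wh\beta_j-\beta_j)_{j=1}^p\stackrel{D}{\longrightarrow}N({\bf 0},\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is a positive definite matrix given in the proof.
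\end{thm}

\begin{thm}\label{t4} (The link). Let (C1)--(C4) hold with $s\ge3$ and $p\ge3$, and with $\vb$ fixed outside a set of Lebesgue measure zero. Let $T\to\infty$ and $T^{1/2}\le m\le T^{s-1}$. Then the estimator $\wh\Lambda$ constructed in Appendix \ref{plink} satisfies
$$\inf_{a\in\mathbb R}\|\wh\Lambda-\Lambda-a\|_{L^2(J_0)}=O_p\big\{(mT)^{-s/(2s+1)}\big\}.$$
\end{thm}

This is the usual rate of univariate regression with $mT$ observations of a continuous regressor. We return finally to the full model (\ref{model}). Condition (C5) asks for a bounded number of large, separated types and for separated coefficient values.

\begin{thm}\label{t5} (Unknown homogeneity structure). Suppose (C5) holds and $C\log m\le T\le m^2$ for a sufficiently large $C$. With probability at least $1-C'\rho(m,T)$, the procedure recovers the types, the number of distinct values among the $\beta_{ij}$ with $j\ge1$, and the partition of these coefficients. Moreover,
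$$E\max_{i,j}|\wh\beta_{ij}-\beta_{ij}|\le C'\rho(m,T).$$
\end{thm}

We make no claim about efficiency, about the limit law at rational $\vb$, or about nonmonotone links.

\appendix
\section*{Appendix A. Proofs of Main Results}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{subsection}{0}
\setcounter{equation}{0}

\subsection{Assumptions and notations}

The integers $p\ge1$ and $s\ge2$, the intervals $J_0$ and $J$, the function $\chi$ and the constants $M\ge1$ and $\gamma>0$ are fixed.
\begin{itemize}
\item[(C1)] The link $g:\mathbb R\to\mathbb R$ satisfies $g(0)=0$, $\inf g'\ge1/M$ and $\|g^{(l)}\|_\infty\le M$ for $1\le l\le s$. The derivative of order $s$ is understood in the weak sense.
\item[(C2)] We have $\beta_0=1$, and the length of $\Lambda(J_0)$ is at least $\spn(\vb)+1/M$.
\item[(C3)] The $\xi_i=g(\alpha_i)$ are i.i.d.\ on $[-1,1]$. Their density $\nu$ satisfies $\nu\le M$ everywhere and $\nu\ge1/M$ on $J$.
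\item[(C4)] Each individual has at least $n\ge T/M$ periods at each of ${\bf 0},{\bf e}_0,\ldots,{\bf e}_p$. Given all cluster effects and covariates, the errors are independent, with mean zero and sixth moments at most $M^6$.
\item[(C5)] The types are nonrandom, and each has at least $m/M$ members. Conditions (C1)--(C4) hold within each type, and the support of its density $\nu$ is an interval on which $\nu\ge1/M$. The curves $\{(x,f_0(x),\ldots,f_p(x)):x\in\mathrm{supp}\,\nu\}$ of different types are at least $\gamma$ apart in the maximum norm. Distinct coefficient values differ by at least $\gamma$.
\end{itemize}

\begin{rmk}\rm
The normalisation $g(0)=0$ costs nothing, because shifts are absorbed by $\alpha_i$. Only the values of $g$ on the bounded range of the index affect the data, so the logit and probit links are covered after extension outside that range. If all types share one link, the separation of the curves in (C5) follows, with a smaller $\gamma$, from that of the coefficients.
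\end{rmk}

The constants $c,C$ depend only on the fixed quantities above. We write $\|\cdot\|$ for the Euclidean norm, the $L^2[-\pi,\pi]$ norm or the operator norm. For random variables, $\|Z\|_{(r)}=(E|Z|^r)^{1/r}$. We put
$$\Delta_j\phi(u)=\phi(u+\beta_j)-\phi(u),\qquad e_k(u)=\exp(-2\pi\mathrm{i}ku).$$
A tilde marks the objects attached to a second pair $(\wt g,\wt\vb)$. Let $F=(F_0,\ldots,F_p)$, and let $\mathbb H$ be the Hilbert space with norm $\|F\|_{-1}^2=\sum_j\|F_j\|_{-1}^2$.

On $\Theta$ we have $|\beta_j|\le2M$, and the $F_j$ have $s$ uniformly bounded derivatives. The set $\Theta$ is compact under local $C^{s-1}$ convergence, so the minimum in Stage 3 is attained. For a periodic Lipschitz function $v$,
$$|\langle v,F_j\rangle|+\|vF_j\|_{-1}\le C(\|v\|_\infty+\|v'\|_\infty)\|F_j\|_{-1},$$
and the same holds with any square integrable function in place of $F_j$. We use the inequalities of Jackson, Bernstein and Nikolskii for trigonometric polynomials; see DeVore and Lorentz (1993).

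\subsection{Proof summary}

The identity (\ref{id}) below gives identification. An averaged form of it bounds the error in $\vb$ by the error of the transfer curves in $\mathbb H$. In that norm the variances of the estimated Fourier coefficients are summable, which produces the parametric term. For the lower bound we construct two models whose mean responses have exactly the same low order moments. Three auxiliary lemmas are proved in Appendix B.

\subsection{Proof of Theorem \ref{t1}}\label{pid}

For continuous $\phi$ and every $z$,
\begin{equation}\label{id}
\int_z^{z+1}\Delta_j\phi=\int_z^{z+\beta_j}\Delta_0\phi .
\end{equation}
Indeed, if $\Phi'=\phi$, both sides equal $\Phi(z+1+\beta_j)-\Phi(z+1)-\Phi(z+\beta_j)+\Phi(z)$.

Suppose $(\wt g,\wt\vb)$ generates the same law, and put $\phi=\wt\Lambda\circ g$. Then $\Delta_j\phi(\alpha_i)=\wt\beta_j$ almost surely, so $\Delta_j\phi=\wt\beta_j$ on $A$ by continuity. Conversely, let $\phi$ be an increasing homeomorphism with $\phi(u+{\bf x}\trans\vb)=\phi(u)+{\bf x}\trans\wt\vb$ for all $u\in A$ and all ${\bf x}$. Then the link $g\circ\phi^{-1}$, the coefficients $\wt\vb$ and the effects $\phi(\alpha_i)$ generate the same law.

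(a) Choose $z\in A$ with $z+\beta_j\in A$ for all $j$. Then (\ref{id}) reads $\wt\beta_j=\beta_j$. Hence $\psi=\phi-\id$ satisfies $\Delta_j\psi=0$ on $A$ for all $j$. Applying (\ref{id}) to $\psi e_k$ gives
$$\{e_k(\beta_j)-1\}\int_z^{z+1}\psi e_k=0 .$$
If some $\beta_j$ is irrational, $\psi$ is therefore constant on $[z,z+1]$. The relations $\Delta_l\psi=0$ extend this constant first to $A$ and then to each $A+\beta_l$. If instead the coefficients have a common denominator $q$, the choice $\phi(u)=u+a\sin(2\pi qu)$ with small $a$ shows that $g$ is not identified.

(b) Sufficiency for irrational $\beta_1$ follows from (a). Let $\beta_1=r/q$ and $\ell\ge1-1/q$, and let $z$ be the left end of $A$. The discrete version of (\ref{id}) is
$$\sum_{l=0}^{q-1}\Delta_1\phi(z+l/q)=\sum_{l=0}^{r-1}\Delta_0\phi(z+l/q),$$
and it gives $q\wt\beta_1=r$.

Now let $\ell<1-1/q$. There is a smooth $1$-periodic function $h$ that equals $1$ on $A$ and vanishes on an arc longer than $1/q$. Every orbit of the rotation by $\beta_1$ enters this arc within a bounded number of steps. Therefore
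$$\psi(u)=-\sum_{k\ge0}\prod_{l=0}^kh(u+l\beta_1)$$
is a finite sum, and is smooth and periodic. It satisfies $\psi(u)=h(u)\{\psi(u+\beta_1)-1\}$, so $\Delta_1\psi=1$ on $A$. For small $a$, the map $\phi=\id+a\psi$ gives an equivalent model with $\wt\beta_1=\beta_1+a$. \hfill$\Box$

\subsection{Proof of Theorem \ref{t2}}\label{pmain}

\noindent{\it STEP 1. The coefficients are Lipschitz in the weak norm.}

By (C2), there is an interval of length $1/M$ of points $z$ such that $z$ and all the $z+\beta_j$ lie in $\Lambda(J_0)$. Let $\mathcal K$ be the distribution function of a fixed smooth density, translated to this interval. Put
$$w_j(u)=\mathcal K(u)-\mathcal K(u-\beta_j),\qquad v_j=(w_j\circ\Lambda)\Lambda' .$$
The $v_j$ vanish outside $J_0$, have bounded Lipschitz constants and satisfy $\int v_j=\beta_j$. Averaging (\ref{id}) over $z$ gives
\begin{equation}\label{avg}
\int w_0\,\Delta_j\phi=\int w_j\,\Delta_0\phi .
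\end{equation}
With $\phi=\psi\circ g$, this becomes
\begin{equation}\label{balance}
\int v_0(\psi\circ f_j-\psi)=\int v_j(\psi\circ f_0-\psi)\quad\mbox{for every continuous }\psi .
\end{equation}
For a vector $\vd$ with $\delta_0=0$, define $R_j(\psi,\vd)=\psi+\delta_j-\psi\circ f_j$. Then (\ref{balance}) yields
\begin{equation}\label{recover}
\delta_j=\int v_0R_j(\psi,\vd)-\int v_jR_0(\psi,\vd).
\end{equation}

Let $(\wt g,\wt\vb)\in\Theta$. Since $\Lambda\circ f_j=\Lambda+\beta_j$ and $\wt\Lambda\circ\wt f_j=\wt\Lambda+\wt\beta_j$,
\begin{equation}\label{exact}
R_j(\wt\Lambda-\Lambda,\wt\vb-\vb)=\wt\Lambda\circ\wt f_j-\wt\Lambda\circ f_j=A_j(\wt f_j-f_j),
\end{equation}
where $A_j=\int_0^1\wt\Lambda'\{f_j+z(\wt f_j-f_j)\}dz$. As $s\ge2$, the $A_j$ are uniformly bounded and Lipschitz on $J$. Substituting (\ref{exact}) into (\ref{recover}), and recalling that $\chi=1$ on $J_0$, we obtain
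\begin{equation}\label{lip}
\|\wt\vb-\vb\|\le C\|\wt F-F\|_{-1}.
\end{equation}
This does not require $\wt g$ to be close to $g$.

\bigskip
\noindent{\it STEP 2. An expansion of the estimated curves.}

In this step $D$ is any integer with $1\le D\le cn$ and $D\le Cm^{3/4}$. For a large constant $C_0$, put
$$\eta=(mn)^{-1/2}\exp(C_0D^2/n)+D^{-s}.$$
Consider the bilinear form $m^{-1}\sum_iq(\xi_i)q_1(\xi_i)+\int_{J^c}qq_1$ on $\cT_{2D}$. Its mean is $\int qq_1\bar\nu$, where $\bar\nu=\nu+1_{J^c}$ lies between $1/M$ and $M+1$. The form $q(\xi_i)q_1(\xi_i)$ has norm at most $CD$. By the matrix Bernstein inequality (Tropp, 2012), the deviation from the mean exceeds $x\le1$ in operator norm with probability at most
\begin{equation}\label{matrix}
CD\exp(-cmx^2/D).
\end{equation}
Let $\Gamma$ be the operator that represents the form on $\cT_D$. There is thus an event $\mathcal E_0$, determined by the $\xi_i$ and of probability at least $1-CD^{-s}$, on which
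\begin{equation}\label{mz}
\|\Gamma^{-1}\|\le2M,\qquad\frac1m\sum_iQ(\xi_i)^2\le C\|Q\|^2\quad(Q\in\cT_{2D}).
\end{equation}
We work on $\mathcal E_0$, conditionally on the cluster effects and covariates. We shall apply Lemma \ref{lU} to polynomials bounded by $CD$. Its remainders are then at most $Cne^{-n}\le CD^{-s}$, and we absorb them without further comment.

Let $\wh\Gamma$ be the operator on the left side of (\ref{normal}), and let $K_x$ be the reproducing kernel of $\cT_{2D}$. Then
$$\langle(\wh\Gamma-\Gamma)q,q_1\rangle=\int qq_1Z,\qquad Z(x)=\frac1m\sum_i\{\U_iK_x-K_x(\xi_i)\}.$$
By (\ref{mz}), $m^{-1}\sum_iK_x^{(l)}(\xi_i)^2\le CD(2D)^{2l}$. Lemmas \ref{lM} and \ref{lU} give
$$\|Z(x)\|_{(6)}^2\le\frac{CD}m\sum_{l\ge1}\frac{(CD^2/n)^l}{l!}+CD^{-2s}\le C\eta^2D^3 .$$
Also $\|\wh\Gamma-\Gamma\|^6\le\|Z\|_\infty^6\le CD\int Z^6$, because $Z\in\cT_{2D}$. Hence, for conditionally nonrandom $q\in\cT_D$,
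\begin{equation}\label{gram}
E\|(\wh\Gamma-\Gamma)q\|^2\le C\eta^2D^3\|q\|^2,\qquad E\|\wh\Gamma-\Gamma\|^6\le C\eta^6D^{10}.
\end{equation}

Choose $F_{jD}\in\cT_D$ with $\|F_{jD}-F_j\|_\infty\le CD^{-s}$ and $\|F_{jD}'-F_j'\|_\infty\le CD^{1-s}$. The same bounds hold for $\chi_D-\chi$. Write $\bar y_{ij}=f_j(\xi_i)+\bar\epsilon_{ij}$ and $H_i=f_j(\xi_i)\chi_D-F_{jD}$. Then (\ref{normal}) says that $\wh\Gamma(\wh F_j-F_{jD})=N_j$, where
\begin{equation}\label{score}
\langle N_j,q\rangle=\frac1m\sum_i\U_i(qH_i)+\frac1m\sum_i\bar\epsilon_{ij}\U_i(q\chi_D)-\int_{J^c}qF_{jD}.
\end{equation}
We have $|H_i(\xi_i)|\le CD^{-s}$ and $\|H_i'\|_\infty\le C$. Bernstein's inequality therefore gives $|H_i^{(l)}(\xi_i)|\le CD^{l-1}$ for every $l\ge0$. For $\|q\|=1$, Leibniz's rule and (\ref{mz}) yield
\begin{equation}\label{gain}
\frac1m\sum_i(qH_i)^{(l)}(\xi_i)^2\le CD^{-2}(2D)^{2l}.
\end{equation}

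Expand the first sum in (\ref{score}) by Lemma \ref{lU}. The term $l=0$ is $O(D^{-s})$, as is the integral. By (\ref{gain}), the terms with $l\ge1$ have total variance at most $Cm^{-1}D^{-2}(e^{CD^2/n}-1)\le C\eta^2$. In the second sum, $\bar\epsilon_{ij}$ is centred and independent of $\U_i$. Its variance is thus at most $C(mn)^{-1}e^{CD^2/n}$. Consequently
\begin{equation}\label{N}
E\langle N_j,q\rangle^2\le C\eta^2\|q\|^2,\qquad E\|N_j\|^2\le C\eta^2D .
\end{equation}

Let $\mathcal E=\mathcal E_0\cap\{\|\wh\Gamma-\Gamma\|\le1/(4M)\}$. Then
\begin{equation}\label{bad}
P(\mathcal E^c)\le C(D^{-s}+\eta^6D^{10}).
\end{equation}
On $\mathcal E$ we have $\|\wh\Gamma^{-1}\|\le4M$ and
\begin{equation}\label{expand}
\wh F_j-F_j=\Gamma^{-1}N_j+B_j,\qquad B_j=F_{jD}-F_j-\Gamma^{-1}(\wh\Gamma-\Gamma)\wh\Gamma^{-1}N_j .
\end{equation}
For $|k|\le D$, the $k$th coefficient of the last term is at most $C\|(\wh\Gamma-\Gamma)\Gamma^{-1}b_k\|\,\|N_j\|$, and $\Gamma^{-1}b_k$ is conditionally nonrandom. Since $\sum_k(1+k^2)^{-1}<\infty$, (\ref{gram}), (\ref{N}) and the Cauchy--Schwarz inequality give
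\begin{align}
E(\|\Gamma^{-1}N_j\|_{-1};\mathcal E)&\le C\eta,&E(\|B_j\|_{-1};\mathcal E)&\le C(D^{-s}+\eta^2D^2),\label{weak}\\
E(\|\wh F_j-F_j\|^2;\mathcal E)&\le C\eta^2D,&E(\|B_j\|;\mathcal E)&\le C(D^{-s}+\eta^2D^{13/6}).\label{strong}
\end{align}

\bigskip
\noindent{\it STEP 3. The upper bound.}

Both estimators are bounded, so we may assume $D=\lfloor c\rho^{-1/s}\rfloor\ge1$. We have $D\le c(TL)^{1/2}\le cT$ and $D\le(mT)^{1/4}\le m^{3/4}$, so Step 2 applies. For small $c$,
$$(mn)^{-1}\exp(2C_0D^2/n)\le C(mT)^{-1}e^{L/2}.$$
Let $x=mT^{1-s}$. If $x\le1$, the right side is $O\{(mT)^{-1}\}$. If $x>1$, it is at most $CT^{-s}x^{-1/2}\le C(TL)^{-s}$. Hence $\eta\asymp D^{-s}\asymp\rho$.

Because $s\ge2$, both $\eta^2D^2$ and $\eta^6D^{10}$ are $O(\rho)$. So $P(\mathcal E^c)\le C\rho$ and $E(\|\wh F-F\|_{-1};\mathcal E)\le C\rho$. The curves fitted in Stage 3 are within $2\|\wh F-F\|_{-1}$ of $F$, and (\ref{lip}) proves the upper bound.

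For the estimator of Section \ref{convex}, replace $\wh F$ by $F$ in the criterion. By Taylor's formula for $\psi$ at $f_j$ and $f_0$, this changes the criterion by at most
$$r_*=C\Big(\|\wh F-F\|_{-1}+\sum_l\|\wh F_l-F_l\|^2\Big),$$
uniformly over the admissible weights. The modified criterion vanishes at the weights of Step 1, by (\ref{balance}). It is therefore at most $2r_*$ at the selected weights. Taking $\psi$ proportional to $\Lambda$ gives $|\beta_j-\int v_j|\le Cr_*$ for those weights. Finally $E(r_*;\mathcal E)\le C\rho$, by (\ref{weak}) and (\ref{strong}).

\bigskip
\noindent{\it STEP 4. Two models for the lower bound.}

Let the responses take the values $y=\pm2$, with probability $1/2+y\mu/8$ when the mean is $\mu$. Put $\lambda=|J_0|/\{4(p+2)\}$, and let $\beta_j=1$ for $j\ne1$.

First take $g(u)=\lambda u$ and $\xi_i$ uniform on $[-1,1]$. The values $\beta_1=1/3$ and $\beta_1=1/3+c(mT)^{-1/2}$ give laws with Kullback--Leibler divergence at most $Cc^2$. Le Cam's two-point method yields the first term of $\rho$.

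For the second term, let $k=\lfloor L\rfloor+1$, so that $2\le k\le2T$. Let $N$ be the smallest integer with $N\ge C_1(Tk)^{1/2}$ and $N\equiv1\pmod3$. Put
$$a=c_1N^{-s},\qquad r=k/N\le\sqrt2/C_1,$$
where $C_1$ is large and $c_1$ is small. Define
$$h(\tau)=\cos2\pi\tau+\tfrac18\cos4\pi\tau=\tfrac18+P(\cos2\pi\tau),\qquad P(z)=z-\tfrac14(1-z^2).$$
The map $P$ is a bi-Lipschitz bijection of $[-1,1]$. So for uniform $\tau$, the density of $P(\cos2\pi\tau)$ is within constant factors of the arcsine density. Reweighting by their ratio gives a $1$-periodic probability density $\varphi$, bounded above and away from zero, under which $P(\cos2\pi\tau)$ has the arcsine law. Thus $h$ has Lebesgue mean zero, while under $\varphi$ it is symmetric about $1/8$.

The two values of $\beta_1$ are
$$\theta_\pm=\tfrac13\mp\tfrac a8 .$$
Modulo one, $N\theta_\pm$ is within $c_1$ of $1/3$, so the frequencies $1$ and $2$ are not resonant. Hence there are trigonometric polynomials $\psi_\pm$ with these frequencies and bounded coefficients such that
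$$\psi_\pm(\tau+N\theta_\pm)-\psi_\pm(\tau)=\pm h(\tau).$$
The two links are $g_\pm=\lambda G_\pm$, where $G_\pm(u)=u+a\psi_\pm(Nu)$. For large $M$ they satisfy (C1) and (C2), after a shift of the argument. Put $W=G_\pm(\alpha)$ and $V=\pm aP(\cos2\pi N\alpha)$. The mean response at ${\bf x}$ is then exactly
\begin{equation}\label{means}
\lambda\Big(W+x_1V+\frac{x_1}3+\sum_{j\ne1}x_j\Big).
\end{equation}

It remains to choose the law of $\alpha$. Let $\mathcal B_k$ be the density of a sum of $k$ independent uniform variables on $[-1/2,1/2]$. Its Fourier transform has zeros of order $k$ at the nonzero multiples of $2\pi$. Computing Fourier coefficients in $z$ shows that
\begin{equation}\label{spline}
\sum_{l\in\mathbb Z}\mathcal B_k(l+z)(l+z)^b\ \mbox{ does not depend on }z,\quad b=0,\ldots,k-1,
\end{equation}
and that the sum equals $1$ for $b=0$. We also have $\sum_l|\mathcal B_k'(l+z)|\le2$ almost everywhere, since $\mathcal B_k'$ is a difference of two translates of $\mathcal B_{k-1}$.

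Fix a closed interval $J_1\subset(-1,1)$ with $J$ in its interior. Draw $U$ uniformly from $J_1/\lambda$, and independently draw $\tau\in[0,1)$ from $\varphi$. Then draw an integer $l$ with probability
$$\mathcal B_k\{l+\tau+Na\psi_\pm(\tau)-NU\},$$
and set $\alpha=(l+\tau)/N$. The argument of $\mathcal B_k$ here is $N(W-U)$, so $|W-U|\le r/2$. The density of $\alpha$ at $u$ is
$$\varphi(Nu)\,E\big[N\mathcal B_k\{N(G_\pm(u)-U)\}\big].$$
The expectation is at most $\lambda/|J_1|$. For small $r$, it equals this value when $g_\pm(u)\in J$ and vanishes when $|g_\pm(u)|>1$. Hence (C3) holds.

\bigskip
\noindent{\it STEP 5. The two models cannot be distinguished.}

Fix an individual and condition on $U$, which has the same law in both models. Let $P_0$ be the law of the $T$ responses when $(W,V)$ in (\ref{means}) is replaced by $(U,0)$. Its means lie in $[-3/2,3/2]$. The actual means differ from them by
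$$d_t=\lambda(W-U+X_{it,1}V),\qquad|d_t|\le r .$$
The likelihood ratios of the two models with respect to $P_0$ are
$$\mathcal L_\pm=E_\pm\prod_{t=1}^T(1+d_t\zeta_t)=\sum_{S\subset\{1,\ldots,T\}}\kappa_\pm(S)\prod_{t\in S}\zeta_t,\qquad\kappa_\pm(S)=E_\pm\prod_{t\in S}d_t .$$
Here $E_\pm$ integrates out $(W,V)$. The $\zeta_t$ are functions of the responses that are independent and centred under $P_0$, with $|\zeta_t|\le2$.

By (\ref{spline}), the moments of $W-U$ of order below $k$, given $\tau$, are constants common to both models. By the choice of $\varphi$, the law of $V$ is also common. Therefore
\begin{equation}\label{match}
\kappa_+(S)=\kappa_-(S)\quad\mbox{for }|S|<k .
\end{equation}
If $L=T$, then $k>T$, and the data have the same law under the two models.

Suppose $L<T$. Passing from one model to the other moves the argument of $\mathcal B_k$ by $O(Na)$ and each $d_t$ by $O(a)$. Interpolating linearly and using the bound on $\mathcal B_k'$, we get
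$$|\kappa_+(S)-\kappa_-(S)|\le CNa\,r^{|S|}+C|S|a\,r^{|S|-1}\le CNa(2r)^{|S|}.$$
Lemma \ref{lM} and (\ref{match}) now give, under $P_0$,
$$\|\mathcal L_+-\mathcal L_-\|_{(4)}^2\le CN^2a^2\sum_{b\ge k}\frac{(CTr^2)^b}{b!}\le CN^2a^2e^{CTr^2}\Big(\frac{CTr^2}k\Big)^k .$$
For small $r$ we have $E_0(1+d_t\zeta_t)^{-2}\le1+Cr^2$. Jensen's inequality then gives $\|1/\mathcal L_+\|_{(2)}\le e^{CTr^2}$. As $Tr^2\le k/C_1^2$, for large $C_1$ the squared Hellinger distance is at most
$$E_0\frac{(\mathcal L_+-\mathcal L_-)^2}{\mathcal L_+}\le\|\mathcal L_+-\mathcal L_-\|_{(4)}^2\,\|1/\mathcal L_+\|_{(2)}\le CN^2a^2e^{-k}.$$
By convexity, this bound survives averaging over $U$. For the $m$ independent individuals together, the squared Hellinger distance is therefore at most $Cc_1^2mT^{1-s}e^{-k}\le Cc_1^2$.

In both cases Le Cam's method bounds the risk below by $c|\theta_+-\theta_-|\ge c'(TL)^{-s/2}$. \hfill$\Box$

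\subsection{Proof of Theorem \ref{t3}}

Put $\varepsilon=(mn)^{-1/2}$ and $\mathbb G_m=(\wh F-F)/\varepsilon$.

\bigskip
\noindent{\it STEP 1. $\mathbb G_m$ has a Gaussian limit in $\mathbb H$.}

Our choice of $D$ gives $\eta\asymp\varepsilon$, $D^{-s}=o(\varepsilon)$, $\varepsilon D^2\to0$ and $D^2/n\to0$. By (\ref{bad})--(\ref{weak}), the $j$th component of $\mathbb G_m$ is $\Gamma^{-1}N_j/\varepsilon+o_p(1)$. By (\ref{N}), the coefficients of this leading term have uniformly bounded second moments on $\mathcal E_0$. Hence $\mathbb G_m$ is tight in $\mathbb H$.

Fix a trigonometric polynomial $\omega$, and let $q=\Gamma^{-1}\omega$. The nonrandom function $q_D=(E\Gamma)^{-1}\omega$ is the $L^2(\bar\nu)$ projection of $\omega/\bar\nu$ on $\cT_D$, so it converges to $\omega/\bar\nu$ in $L^2$. By (\ref{matrix}), $\|q-q_D\|=o_p(1)$. Markov's inequality and (\ref{mz}) then show that
$$m^{-1}\sum_i(q-\omega/\bar\nu)^2(\xi_i)=o_p(1).$$
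In (\ref{score}), the terms of degree two or more in the errors have variance $O(\varepsilon^2D^2/n)$. Moreover, $H_i'(\xi_i)=-(\chi f_j')(\xi_i)+O(D^{1-s})$, and $m^{-1}\sum_i(q'H_i)^2(\xi_i)=O(D^{2-2s})$. Writing $\bar\epsilon_i$ for the average error at ${\bf 0}$, we conclude that
$$\langle\Gamma^{-1}N_j,\omega\rangle=\frac1m\sum_i\frac{\omega\chi}{\nu}(\xi_i)\{\bar\epsilon_{ij}-f_j'(\xi_i)\bar\epsilon_i\}+o_p(\varepsilon).$$
Apply Lyapunov's theorem conditionally, and the law of large numbers to the conditional variance. With tightness, this shows that $\mathbb G_m$ converges in law to a centred Gaussian element $\mathbb G$ with
\begin{equation}\label{var}
\mathrm{var}\sum_j\langle\omega_j,\mathbb G_j\rangle=\sigma^2\int_J\frac{\chi^2}\nu\Big\{\sum_j\omega_j^2+\Big(\sum_j\omega_jf_j'\Big)^2\Big\}.
\end{equation}
By continuity, (\ref{var}) holds for all $\omega_j$ in the Sobolev space $H^1$.

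\bigskip
\noindent{\it STEP 2. Stage 3 is asymptotically a linear projection.}

For $\psi$ with $s$ bounded derivatives and $\delta_0=0$, put
$$\dot F_j(\psi,\vd)=\chi R_j(\psi,\vd)/(\Lambda'\circ f_j).$$
Let $\mathcal S$ be the closure in $\mathbb H$ of the linear space of these vectors, and let $\Pi$ be the orthogonal projection on $\mathcal S$. By (\ref{recover}), there is a bounded linear map $\mathcal R:\mathbb H\to\mathbb R^p$ with $\mathcal R\dot F(\psi,\vd)=(\delta_1,\ldots,\delta_p)\trans$.

We may take $\psi(0)=0$, since constants do not affect $\dot F$. The inequalities in (C1) and (C2) are strict, so $(\Lambda+z\psi,\vb+z\vd)$ defines a point of $\Theta$ for small $z$. By (\ref{exact}), its curves have derivative $\dot F(\psi,\vd)$ at $z=0$. Thus each element of $\mathcal S$ is a limit of rescaled deviations of curves in the model.

Denote the Stage 3 fit by tildes, and put $V_m=(\wt F-F)/\varepsilon$. Distance functions are $1$-Lipschitz and $\mathbb G_m$ is tight, so the minimising property gives
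\begin{equation}\label{proj}
\|\mathbb G_m-V_m\|_{-1}\le\|\mathbb G_m-\Pi\mathbb G_m\|_{-1}+o_p(1),\qquad\|V_m\|_{-1}=O_p(1).
\end{equation}

Some coefficient is irrational. By Appendix \ref{pid}, any point of $\Theta$ with curves $F$ has coefficients $\vb$, and its inverse link differs from $\Lambda$ by a constant on $J\cup\bigcup_jf_j(J)$. As $s\ge3$, the set $\Theta$ is compact under local $C^2$ convergence. It follows that $A_j/(\Lambda'\circ f_j)\to1$ in $C^1(J)$ in probability. By (\ref{exact}),
$$V_m':=\dot F(\wt\Lambda-\Lambda,\wt\vb-\vb)/\varepsilon=V_m+o_p(1)\quad\mbox{in }\mathbb H .$$
Since $V_m'\in\mathcal S$, (\ref{proj}) and Pythagoras' theorem give $V_m'=\Pi\mathbb G_m+o_p(1)$. Applying $\mathcal R$ proves asymptotic normality, with $\boldsymbol\Sigma=\mathrm{cov}(\mathcal R\Pi\mathbb G)$.

Finally, suppose ${\bf a}\trans\boldsymbol\Sigma{\bf a}=0$. By (\ref{var}), the functions $\omega_j$ that represent ${\bf a}\trans\mathcal R\Pi$ vanish on $J$. This functional then annihilates every $\dot F(\psi,\vd)$, which forces ${\bf a}={\bf 0}$. \hfill$\Box$

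\subsection{Proof of Theorem \ref{t4}}\label{plink}

Put $d_k=\max_j|e_k(\beta_j)-1|$. By Lemma \ref{lD} we may assume that
\begin{equation}\label{dio}
\sum_{1\le|k|\le K}d_k^{-2}\le CK\quad\mbox{for all }K,
\end{equation}
where constants may now depend on $\vb$. Let $\varepsilon=(mT)^{-1/2}$, so that $\rho\asymp\varepsilon$.

We first show how to rebuild a function $\psi$ from its differences. Since $\sum_{l\in\mathbb Z}w_0(u+l)=1$,
\begin{equation}\label{rebuild}
\psi(u)=\psi^\circ(u)-\sum_lw_0(u+l)\{\psi(u+l)-\psi(u)\},\qquad\psi^\circ(u)=\sum_l(w_0\psi)(u+l).
\end{equation}
For $u\in\Lambda(J_0)$, each difference that occurs here is a signed sum of boundedly many values of $\Delta_0\psi$ on $\Lambda(J_0)$. The periodic function $\psi^\circ$ has Fourier coefficients $\psi_k=\int w_0\psi e_k$. Applying (\ref{avg}) to $\psi e_k$ gives
\begin{equation}\label{twist}
\{e_k(\beta_j)-1\}\psi_k=\int e_k\{w_j\Delta_0\psi-e_k(\beta_j)w_0\Delta_j\psi\}.
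\end{equation}

\noindent{\it STEP 1. A preliminary fit.}

Let $(\wt g,\wt\vb)$ be the Stage 3 fit from half of the individuals. Then $\|\wt F-F\|_{-1}$ and $\|\wt\vb-\vb\|$ are $O_p(\varepsilon)$. Interpolation with the bound in $H^3$, and the embedding of $H^{5/3}$ in $C^1$, give
\begin{equation}\label{pre}
\|\wt F_j-F_j\|=O_p(\varepsilon^{3/4}),\qquad\|\wt F_j-F_j\|_{C^1}=O_p(\varepsilon^{1/3}).
\end{equation}
Take $\psi=\wt\Lambda\circ g-\id$. By (\ref{exact}), $\Delta_j\psi=\wt\beta_j-\beta_j-\{A_j(\wt f_j-f_j)\}\circ g$. So (\ref{twist}) gives $|\psi_k|\le O_p(\varepsilon)|k|/d_k$, uniformly in $k\ne0$. The function $\psi^\circ$ is bounded in $H^3$. Splitting its Fourier series at $K_1=\varepsilon^{-2/9}$ and using (\ref{dio}), we find
$$\sum_k|k\psi_k|\le O_p(\varepsilon K_1^3)+CK_1^{-3/2}=O_p(\varepsilon^{1/3}).$$
By (\ref{rebuild}) and (\ref{pre}), $\psi'$ is uniformly $O_p(\varepsilon^{1/3})$ on $\Lambda(J_0)$, and hence on each $\Lambda(J_0)+\beta_j$. In other words,
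\begin{equation}\label{slope}
\sup_{f_j(J_0)}|\wt\Lambda'-\Lambda'|=O_p(\varepsilon^{1/3}).
\end{equation}

\noindent{\it STEP 2. One correction.}

Now let $\psi=\Lambda\circ\wt g-\id$, and use (\ref{rebuild}) and (\ref{twist}) with the shifts $\wt\beta_j$ and the windows of the fitted model. These are known. At $u=\wt\Lambda(x)$ with $x\in J_0$,
\begin{align}
\psi(u+\wt\beta_j)-\psi(u)&=\Lambda\{\wt f_j(x)\}-\Lambda\{f_j(x)\}+\beta_j-\wt\beta_j\nonumber\\
&=\wt\Lambda'\{\wt f_j(x)\}\{\wt f_j(x)-F_j(x)\}+r_j(x).\label{newton}
\end{align}
By (\ref{pre}) and (\ref{slope}), $\|r_j\|_{L^2(J_0)}=O_p(\varepsilon^{13/12}+\varepsilon)=O_p(\varepsilon)$.

Estimate (\ref{newton}) by dropping $r_j$ and replacing $F_j$ with $\wh F_j$, computed from the other half of the individuals. Let $K=\lceil\varepsilon^{-2/(2s+1)}\rceil$. For $1\le|k|\le K$, define $\wh\psi_k$ by inserting these estimates into (\ref{twist}), using the $j$ with the largest divisor. By (\ref{dio}), $d_k\ge c|k|^{-1/2}$, and $K^{3/2}\varepsilon\to0$. So with probability tending to one, each of these divisors is at least $d_k/2$.

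Up to a uniform $O_p(\varepsilon)$, the error on the right side of (\ref{twist}) consists of two integrals of the form $\int q(\wh F_j-F_j)$. Here $q$ is bounded and depends only on the first half. Use (\ref{expand}), with (\ref{N}) for its first term. For its second term, (\ref{strong}) gives $\|B_j\|=O_p(\varepsilon)$, because $s\ge3$. We obtain
$$\sum_{1\le|k|\le K}|\wh\psi_k-\psi_k|^2=O_p\Big(\varepsilon^2\sum_{1\le|k|\le K}d_k^{-2}\Big)=O_p(\varepsilon^2K).$$
The omitted frequencies of $\psi^\circ$ have squared norm $O(K^{-2s})$.

Estimate the remaining sum in (\ref{rebuild}) from (\ref{newton}) with $j=0$, this time using the projection of $\wh F_0$ on $\cT_K$. The same bounds show that its squared error is $O_p(\varepsilon^2K+K^{-2s})$. This defines $\wh\psi$, which estimates $\psi$ up to a constant. Since $\Lambda=\wt\Lambda+\psi\circ\wt\Lambda$, the estimator $\wh\Lambda=\wt\Lambda+\wh\psi\circ\wt\Lambda$ has the stated rate. \hfill$\Box$

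\subsection{Proof of Theorem \ref{t5}}

Choose the block size in Stage 1 so that a block average is within $\gamma/8$ of its mean with probability at least $3/4$. By Hoeffding's inequality, all the medians are within $\gamma/8$ of their targets, except with probability $Cme^{-cT}$. On this event individuals of different types are not joined.

The curves are Lipschitz, and each density is bounded below on its support. So, except with probability $Ce^{-cm}$, members of a type with consecutive baseline means have mean vectors within $\gamma/4$ of each other, and are joined. The types are thus recovered outside an event of probability
$$Cme^{-cT}+Ce^{-cm}\le C'T^{-s}\le C'\rho(m,T).$$

When the types are recovered, the estimates coincide with those computed from the true types. Steps 1--3 of Appendix \ref{pmain} apply to each true type. Indeed, replacing $m$ by $m/M$ changes $\rho$ and the restriction $D\le Cm^{3/4}$ only by constants. By Markov's inequality, all coefficient errors are below $\gamma/4$ with probability at least $1-C\rho$. On this event, the gaps larger than $\gamma/2$ are exactly those between distinct values, and averaging within segments does not increase the largest error. The estimates are bounded on the remaining event, which completes the proof. \hfill$\Box$

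\section*{Appendix B. Proof of Lemmas}

\begin{lemma}\label{lM}
Let $r\ge2$, and let $z_t$ be finitely many independent centred variables. Then $\|\sum_tz_t\|_{(r)}^2\le(r-1)\sum_t\|z_t\|_{(r)}^2$. If $\|z_t\|_{(r)}\le b$ for all $t$, then for real numbers $a_S$,
$$\Big\|\sum_Sa_S\prod_{t\in S}z_t\Big\|_{(r)}^2\le\sum_S\{(r-1)b^2\}^{|S|}a_S^2 .$$
\end{lemma}
\textbf{Proof of Lemma \ref{lM}.} Rio (2009) shows that $\|X+Y\|_{(r)}^2\le\|X\|_{(r)}^2+(r-1)\|Y\|_{(r)}^2$ whenever $E(Y|X)=0$. Both statements follow by induction on the number of variables. For the second, write the polynomial as $X+z_tX'$, where $X$ and $X'$ do not involve $z_t$. \hfill$\Box$

\begin{lemma}\label{lU}
Assume (C3) and (C4), and condition on the cluster effects and covariates. Let $\boldsymbol\epsilon_i$ be the vector of errors in ${\bf y}_i$, and suppose $2e^2(1+M)D\le n$. For $Q\in\cT_{2D}$,
$$\Big\|\U_iQ-\sum_{l=0}^n\frac{Q^{(l)}(\xi_i)}{l!}S_l(\boldsymbol\epsilon_i)\Big\|_{(6)}\le e^{-n}\|Q\|_\infty .$$
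The variables $S_l(\boldsymbol\epsilon_i)$ with $l\ge1$ are centred, and for real $a_l$,
$$\Big\|\sum_{l=0}^n\frac{a_l}{l!}S_l(\boldsymbol\epsilon_i)\Big\|_{(6)}^2\le\sum_{l=0}^n\Big(\frac{5eM^2}n\Big)^l\frac{a_l^2}{l!}.$$
\end{lemma}
\textbf{Proof of Lemma \ref{lU}.} Expanding the products gives $S_l({\bf y}_i)=\sum_k\binom lk\xi_i^{l-k}S_k(\boldsymbol\epsilon_i)$. Hence
$$\U_iQ=\sum_{k=0}^n\frac{P^{(k)}(\xi_i)}{k!}S_k(\boldsymbol\epsilon_i),$$
where $P$ is the Taylor polynomial of $Q$ at zero of degree $n$. As $|\xi_i|\le1$, Bernstein's inequality gives
$$|P^{(k)}(\xi_i)-Q^{(k)}(\xi_i)|\le(2D)^{n+1}\|Q\|_\infty/(n+1-k)! .$$
Since $\|S_k(\boldsymbol\epsilon_i)\|_{(6)}\le M^k$, the total remainder is at most $\|Q\|_\infty\{2D(1+M)\}^{n+1}/(n+1)!$. This is at most $e^{-n}\|Q\|_\infty$.

By Lemma \ref{lM}, the left side of the last claim is at most $\sum_l(5M^2)^la_l^2/\{l!^2\binom nl\}$. It remains to use $l!\binom nl\ge(n/e)^l$. \hfill$\Box$

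\begin{lemma}\label{lD}
If $p\ge3$, then (\ref{dio}) holds for almost every $(\beta_1,\ldots,\beta_p)$.
\end{lemma}
\textbf{Proof of Lemma \ref{lD}.} The number $d_k$ is comparable to the distance from $k(\beta_1,\ldots,\beta_p)$ to $\mathbb Z^p$. Two facts hold almost everywhere. First, $d_k\ge ck^{-5/(4p)}$ for all $k\ge1$, by the Borel--Cantelli lemma. Second, the first $K$ multiples have discrepancy $O(K^{-1/2})$ modulo one, which is a weak form of a theorem of Schmidt (1964).

Let $N(r)$ count the $k$ with $1\le k\le K$ and $d_k\le r$. By the first fact, the first $K$ multiples are $cK^{-5/(4p)}$ apart from each other and from zero on the torus, so $N(r)\le CK^{5/4}r^p$. By the second, $N(r)\le C(Kr^p+K^{1/2})$. Sum $r^{-2}N(r)$ over dyadic $r\le2$, using the first bound for $r\le K^{-1/4}$ and the second otherwise. As $p\ge3$, both sums are $O(K)$. \hfill$\Box$

\section*{References}
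\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be ``plugged-in''. {\it Ann. Statist.} {\bf 31}, 1033--1053.
\item Bierens, H. J. and Hartog, J. (1988). Non-linear regression with discrete explanatory variables, with an application to the earnings function. {\it J. Econometrics} {\bf 38}, 269--299.
\item Botosaru, I. and Powell, J. L. (2026). Correlated random coefficient distributions in linear panel models. arXiv:2605.21367.
\item Chamberlain, G. (2010). Binary response models for panel data: identification and information. {\it Econometrica} {\bf 78}, 159--168.
\item Chan, L. K. and Mak, T. K. (1985). On the polynomial functional relationship. {\it J. Roy. Statist. Soc. B} {\bf 47}, 510--518.
\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. {\it Econometrica} {\bf 81}, 535--580.
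\item DeVore, R. A. and Lorentz, G. G. (1993). {\it Constructive Approximation}. Springer.
\item D'Haultf{\oe}uille, X. and F\'evrier, P. (2015). Identification of nonseparable triangular models with discrete instruments. {\it Econometrica} {\bf 83}, 1199--1210.
\item Evdokimov, K. (2010). Identification and estimation of a nonparametric panel data model with unobserved heterogeneity. Working paper.
\item Fine, N. J. and Wilf, H. S. (1965). Uniqueness theorems for periodic functions. {\it Proc. Amer. Math. Soc.} {\bf 16}, 109--114.
\item Horowitz, J. L. and H\"ardle, W. (1996). Direct semiparametric estimation of single-index models with discrete covariates. {\it J. Amer. Statist. Assoc.} {\bf 91}, 1632--1640.
\item Ichimura, H. (1993). Semiparametric least squares (SLS) and weighted SLS estimation of single-index models. {\it J. Econometrics} {\bf 58}, 71--120.
\item Ke, Y., Li, J. and Zhang, W. (2016). Structure identification in panel data analysis. {\it Ann. Statist.} {\bf 44}, 1193--1233.
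\item Ke, Z. T., Fan, J. and Wu, Y. (2015). Homogeneity pursuit. {\it J. Amer. Statist. Assoc.} {\bf 110}, 175--194.
\item Levine, M. V. (1970). Transformations that render curves parallel. {\it J. Math. Psych.} {\bf 7}, 410--443.
\item Lian, H., Qiao, X. and Zhang, W. (2021). Homogeneity pursuit in single index models based panel data analysis. {\it J. Bus. Econom. Statist.} {\bf 39}, 386--401. arXiv:1706.00857.
\item Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. {\it Econometrica} {\bf 55}, 357--362.
\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it J. Theoret. Probab.} {\bf 22}, 146--163.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. {\it Electron. J. Stat.} {\bf 3}, 1305--1321.
\item Schmidt, W. M. (1964). Metrical theorems on fractional parts of sequences. {\it Trans. Amer. Math. Soc.} {\bf 110}, 493--518.
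\item Severini, T. A. and Tripathi, G. (2012). Efficiency bounds for estimating linear functionals of nonparametric regression models with endogenous regressors. {\it J. Econometrics} {\bf 170}, 491--498.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. {\it Found. Comput. Math.} {\bf 12}, 389--434.
\item Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. {\it Proceedings of the 36th International Conference on Machine Learning}.
\end{list}

\end{document}
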